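\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title{Queueing Analysis for Correlated Block Fading Rayleigh Channels at Arbitrary SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a constant rate stream sent over a block Rayleigh fading channel with an infinite buffer, the queue length distribution is known in closed form when the blocks are independent and the signal-to-noise ratio (SNR) tends to zero. We remove both assumptions. For every SNR, every rate below the ergodic capacity and every stationary ergodic complex Gaussian gain, we express the generating function of the queue length as an iterated series. Its first term is the known formula. Every other term is a rational function of $z$ and one exponential, and is given by a finite recursion. The inner sums always converge faster than any power. The outer sum converges geometrically for Gauss--Markov fading of any correlation below one, and for every exponentially decaying autocorrelation with a positive spectral density. For the remaining channels, including Clarke's model, we prove that it is Abel summable to the exact distribution. The same method gives the distribution of the packet delay.
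\end{abstract}

\begin{IEEEkeywords}
correlated Rayleigh fading, buffer-aided communication, queue length distribution, packet delay, Laguerre series.
\end{IEEEkeywords}

\section{Introduction}
A wireless link that carries a constant rate stream must store data whenever the channel is in a fade. The ergodic capacity decides whether the buffer is stable. It does not tell how many packets the buffer holds or how long they stay there, and these are the quantities that a delay sensitive service has to control.

Most descriptions of this buffer are asymptotic or are bounds. Effective capacity \cite{WN} gives the decay rate of the backlog tail, and stochastic network calculus \cite{ALB} gives upper bounds on the tail. Recently, Fan \emph{et al.} \cite{Fan26} obtained bounds that decrease to the exact tail by iterating the transition operator of the queue. A closed form was found by Dong and Fan \cite{DF}; see \cite{DF2} for finite buffers. They assumed independent Rayleigh blocks and replaced $\ln(1+x)$ by $x$, which makes the service of a block exponential. At load $\theta<1$, their probability generating function (PGF) of the queue length is
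\begin{equation}\label{eq:DF}
L^+(z)=\frac{(1-\theta)(1-z)}{1-ze^{\theta(1-z)}}.
\end{equation}
They left more general channels open.

The memoryless argument behind (\ref{eq:DF}) needs both assumptions. With independent blocks at a finite SNR, the backlog is still the maximum of a random walk. Its transform is then given by Spitzer's identity \cite{Sp}, through all convolution powers of the service law. Related product formulas \cite{KP,We} use infinitely many complex roots. With correlated blocks there is no random walk, and the channel need not even be Markov. The usual remedy is to approximate it by a finite state chain \cite{TZ}. For other queues, Latouche \cite{La} proved analyticity in a sufficiently small dependence parameter, and Fiems \emph{et al.} \cite{FPD} derived Taylor approximations for autoregressive service times. We know of no explicit exact solution for correlated Rayleigh fading, even at low SNR.

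In this paper, we give such a solution as a series that starts with (\ref{eq:DF}). It covers every SNR, every load $\theta<1$ and every ergodic autocorrelation, with the outer sum taken in the Abel sense when necessary. We damp the correlation with a parameter $t$ and the Laguerre coefficients of the service with a parameter $\tau$. The queue of \cite{DF} is $t=\tau=0$, and the true queue is $t=\tau=1$. The key point is that the operators governing the queue contract for complex parameters throughout the unit disc (Lemmas \ref{lem:t} and \ref{lem:tau}). Hence neither weak correlation nor low SNR is required.

Several tools are borrowed. The Laguerre expansion of correlated powers is from \cite{KrP}, and Laguerre series for convolution equations appear in \cite{KN}. Our coefficients $\beta_n$ are Boolean cumulants in the sense of \cite{SW}. Bounding a transfer operator by hypercontractivity is a standard device in field theory \cite{Ne,GRS}.

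Section \ref{sec:2} sets up the model and the recursion. Section \ref{sec:3} treats the queue length, and Section \ref{sec:4} the delay. Section \ref{sec:5} evaluates the first terms, and Section \ref{sec:6} concludes.

\section{System Model and Queueing Formulation}\label{sec:2}
\subsection{The Block Fading Channel Model}
Block $i$ occupies the time interval $(i-1,i]$ and has gain $h_i$. The sequence $(h_i)$ is stationary, circularly symmetric and complex Gaussian, with autocorrelation $r_j=\E[h_{i+j}\bar h_i]$ and $r_0=1$. We assume
\begin{equation}\label{eq:erg}
\epsilon_M^2:=\frac1M\sum_{|j|<M}|r_j|^2\to0\quad\text{as }M\to\infty .
\end{equation}
This is the usual ergodicity condition, and it holds whenever $r_j\to0$. The power $X_i=|h_i|^2$ is exponential with mean one.

At average SNR $\rho>0$, block $i$ has spectral efficiency $\ln(1+\rho X_i)$, whose mean we denote by $\bar c$. We measure data in units of the mean service of a block. Then block $i$ serves, at a constant speed, up to
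\[
Y_i=c(X_i),\qquad c(x)=\ln(1+\rho x)/\bar c .
\]
The low SNR model is included as $\rho=0$, with $c(x)=x$ and $\bar c=0$. We write $S_i=Y_1+\dots+Y_i$, and $(X,Y)$ for a generic pair.

Let $\ell_a$, $a\in\N=\{0,1,\dots\}$, be the Laguerre polynomials. They are orthonormal for $e^{-y}dy$, and $e^{-y}\ell_a(y)$ has Laplace transform $z^a/(1+z)^{a+1}$. At a given load, the SNR enters our formulas only through the single integrals
\[
\mu_{a,b}=\E[\ell_a(Y)\ell_b(X)].
\]
Note that $\mu_{0,b}=\delta_{b0}$ and $\mu_{1,0}=0$. If $\rho=0$, then $\mu_{a,b}=\delta_{ab}$.

\subsection{The Queueing Model}
At each integer time, a packet of size $\theta\in(0,1)$ joins an infinite first in first out buffer. Thus $\theta$ is the ratio of the source rate to the ergodic capacity. The backlog just before the arrival at time $i$ satisfies
\[
Q_i=(Q_{i-1}+\theta-Y_i)^+ .
\]
Let $Q$ have the stationary law. The number of unfinished packets is $L=\lceil Q/\theta\rceil$. Reversing time conjugates $r$ and so preserves the law of $(X_i)$. Loynes' formula \cite{Lo} therefore gives
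\begin{equation}\label{eq:loynes}
\Pr\{L\le k\}=\Pr\{k\theta+S_i\ge i\theta\ \text{for all }i\ge1\}.
\end{equation}

\subsection{The Discrete Recursion}
We first encode the correlation. Let $\Sigma$ be the $l\times l$ Hermitian matrix with unit diagonal and entries $\Sigma_{ii'}=r_{i-i'}\sqrt{t_{i'}\cdots t_{i-1}}$ for $i>i'$. Put
\[
Z_l=1/\det\big(I+\mathrm{diag}(w_1,\dots,w_l)(\Sigma-I)\big).
\]
A permutation crosses each gap $(i,i+1)$ an even number of times, so $Z_l$ is a power series in the $w_i$ and $t_i$. Keep only the monomials that contain every one of $t_1,\dots,t_{l-1}$, and then set all $t_i=t$. Write the result as
\[
B_l=\sum_{n\ge0}\sum_{\bb\in\N^l}\beta_n(\bb)\,t^nw_1^{b_1}\cdots w_l^{b_l}.
\]
For example, $B_1=1$ and $B_2=\sum_{n\ge1}(t|r_1|^2w_1w_2)^n$.

Setting $t_l=0$ splits $Z_N$ into two factors. Sorting the monomials by the first missing $t_l$ gives, for equal $t_i$ and with $Z_0=1$,
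\begin{equation}\label{eq:renew}
Z_N=\sum_{l=1}^NB_l(w_1,\dots,w_l)\,Z_{N-l}(w_{l+1},\dots,w_N).
\end{equation}
Write $|\bb|=\sum_ib_i$. For $l\ge2$, $\beta_n(\bb)\neq0$ requires
\begin{equation}\label{eq:supp}
l\le n+1,\qquad|\bb|\le2n,\qquad b_1\ge1,\quad b_l\ge1 .
\end{equation}
The first condition holds by construction. The second holds because each $w_i$ in the determinant comes with at least one factor $\sqrt t$. The last two hold because $w_1=0$ removes $t_1$ from $Z_l$, and $w_l=0$ removes $t_{l-1}$.

Next, let $p_i=e^{-\theta}\theta^i/i!$ and $G(z)=e^{\theta(z-1)}$. On arrays $u(k,m)$, $k,m\in\N$, define
\begin{align*}
(\Delta u)(k,m)&=u(k,m)-u(k,m+1),\\
(Tu)(k,m)&=u(k-1,m+1)\qquad(k\ge1),\\
(Tu)(0,m)&=\textstyle\sum_{i=0}^mp_i\,u(0,m+1-i).
\end{align*}
With $T_a=\Delta^aT$, define the finite sums
\begin{equation}\label{eq:M}
M_{n,j}=\sum_{l=1}^{n+1}\sum_{\substack{\ba,\bb\in\N^l\\|\ba|=j}}
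\beta_n(\bb)\Big(\prod_{i=1}^l\mu_{a_i,b_i}\Big)T_{a_1}\cdots T_{a_l}.
\end{equation}
Then $M_{0,0}=T$. By (\ref{eq:supp}), $\mu_{0,b}=\delta_{b0}$ and $\mu_{1,0}=0$, every other nonzero term has $a_1\ge1$ and $j\ge2$. For $j\ge2$ we may thus write $M_{n,j}=\Delta V_{n,j}$, where $V_{n,j}$ is (\ref{eq:M}) with $T_{a_1-1}$ in place of $T_{a_1}$.

Let $\iota_{n,j}$ be $1$ if $n=j=0$ and $0$ otherwise. By induction on $j$, define arrays $u_{n,j}$ through
\begin{equation}\label{eq:rec}
\begin{aligned}
v_{n,j}&=\sum_{n'=0}^n\sum_{j'=2}^jV_{n',j'}\,u_{n-n',j-j'},\\
u_{n,j}&=Tu_{n,j}+\Delta v_{n,j},\\
u_{n,j}(0,0)&=v_{n,j}(0,0)+(1-\theta)\iota_{n,j}.
\end{aligned}
\end{equation}
The middle equation is solved uniquely by forward substitution. Dropping the indices and writing $\hat u(z)=\sum_mu(0,m)z^m$, we get
\begin{align}
\hat u(z)&=\frac{u(0,0)G(z)-v(0,0)+(1-z)\hat v(z)}{G(z)-z},\label{eq:s1}\\
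u(k,m)&=u(0,k+m)+\sum_{i=1}^k(\Delta v)(i,k+m-i).\label{eq:s2}
\end{align}
Finally, put $L_{n,j}(z)=(1-z)\sum_ku_{n,j}(k,0)z^k$.

\section{Queue Length Distribution}\label{sec:3}
\subsection{The Queue Length at the Block Boundaries}
Let $J=\theta-1-\ln\theta>0$.

\begin{theorem}\label{th:main}
Let $\rho\ge0$ and $0<\theta<1$, and let $r$ satisfy (\ref{eq:erg}).

(i) $L_{0,0}$ is the function (\ref{eq:DF}). Each $L_{n,j}$ is a rational function of $z$ and $G(z)$. Each $u_{n,j}(k,0)$ is a polynomial in $\theta$, $e^{\pm\theta}$, finitely many $\mu_{a,b}$, and $r_1,\dots,r_n$ and their conjugates.

(ii) For each $n$ and each $\gamma\in(0,\frac12)$, there is a constant $K$, independent of $j$ and $k$, such that
\[
|u_{n,j}(k,0)-\iota_{n,j}|\le Ke^{-j^\gamma}e^{-(1-\theta)k/4}.
\]
If $\rho=0$, then $u_{n,j}=0$ for $j>2n$.

(iii) Put $u_n(k)=\sum_ju_{n,j}(k,0)$. For $n\ge1$,
\begin{equation}\label{eq:bound}
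|u_n(k)|\le5\sqrt{(1+\bar c)(n+1)}\Big(1+\frac{4n+1}J\Big)e^{-\frac{(1-\theta)k}{4n+1}} .
\end{equation}
For all $k\in\N$ and $|z|<1$,
\begin{align}
\Pr\{L\le k\}&=\lim_{t\uparrow1}\sum_{n\ge0}t^nu_n(k),\label{eq:cdf}\\
\E[z^L]&=\lim_{t\uparrow1}\sum_{n\ge0}t^n\sum_{j\ge0}L_{n,j}(z).\label{eq:pgf}
\end{align}

(iv) Suppose that $r_j=\kappa^{|j|/2}\tilde r_j$, where $0<\kappa<1$ and $\tilde r$ is any autocorrelation, ergodic or not. Then (\ref{eq:bound}) holds with an extra factor $\kappa^n$, and (\ref{eq:cdf}) and (\ref{eq:pgf}) hold with $t=1$ and no limit.
\end{theorem}

Part (iv) covers Gauss--Markov fading, where $\tilde r\equiv1$. It also covers every exponentially decaying $r$ with a strictly positive spectral density, because the Fourier series of $\kappa^{-|j|/2}r_j$ tends uniformly to that density as $\kappa\uparrow1$. For independent blocks, $B_l=0$ when $l\ge2$, and only $n=0$ remains.

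The proof takes the next three subsections. We begin with a lemma on a single block. The parameter $\omega$ in it is needed only for the delay.

\begin{lemma}\label{lem:Y}
(a) We have $\E[e^{sY}]\le1/(1-s)$ for $s<1$, and $\mathrm{Var}\,Y\le1$. The density $f$ of $Y$ is at most $1+\bar c$.

(b) Let $0<\omega\le1$ and $\mu^\omega_{a,b}=\E[\ell_a(\omega Y)\ell_b(X)]$. The signed measure $\E[\ell_b(X);\omega Y\in dy]$ has density $e^{-y}\sum_a\mu^\omega_{a,b}\ell_a(y)$, and $\sum_a|\mu^\omega_{a,b}|e^{a^\gamma}<\infty$ for $0<\gamma<\frac12$.
\end{lemma}
\begin{IEEEproof}
(a) The case $\rho=0$ is clear. Otherwise $c$ is strictly concave, $c(0)=0$ and $\E Y=\E X$. So $c(x)-x$ changes sign once, from positive to negative, at some $x_0$. For smooth convex $\phi$,
\[
\phi(X)-\phi(Y)\ge\phi'(Y)(X-Y)\ge\phi'(x_0)(X-Y).
\]
Hence $\E\phi(Y)\le\E\phi(X)$, which gives the first two claims. Also $f(c(x))=(\bar c/\rho)(1+\rho x)e^{-x}\le1+\bar c$, since $\bar c\le\rho$.

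(b) Write the density as $e^{-y}q(y)$. The function $q$ is bounded by a polynomial, and the $\mu^\omega_{a,b}$ are its Laguerre coefficients. If $\rho=0$, then
\begin{equation}\label{eq:mu0}
\sum_a\mu^\omega_{a,b}w^a=\frac{(\omega w)^b}{(1-(1-\omega)w)^{b+1}},
\end{equation}
so they decay geometrically. If $\rho>0$, then
\[
q(y)=e^y\ell_b(\xi(y))\,\xi'(y)e^{-\xi(y)},\qquad\xi(y)=(e^{\bar cy/\omega}-1)/\rho .
\]
This entire function decays doubly exponentially within distance $\delta=\omega/\bar c$ of the positive axis. The operator $\mathcal Dq=-yq''-(1-y)q'$ is symmetric for $e^{-y}dy$, and $\mathcal D\ell_a=a\ell_a$. Apply Cauchy's estimate $i$ times, shrinking the radius by $\delta/i$ each time. For $y\ge0$ and any fixed $\varepsilon\in(0,1)$, this gives
\begin{align*}
|\mathcal D^iq(y)|&\le K_1\big(K_2i^2(1+y)\big)^ie^{-(1+y)^{1/\varepsilon}}\\
&\le K_1(K_2i^{2+\varepsilon})^i,
\end{align*}
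with constants free of $i$ and $y$. Thus $|\mu^\omega_{a,b}|\le K_1(K_2i^{2+\varepsilon}/a)^i$. For $i=\lfloor(a/(eK_2))^{1/(2+\varepsilon)}\rfloor$, this is at most $K_1e^{-i}$. Now choose $\varepsilon$ with $1/(2+\varepsilon)>\gamma$.
\end{IEEEproof}

\subsection{The Expansion in the Correlation}
For $t\in[0,1]$, consider the channel with autocorrelation $t^{|j|/2}r_j$. For $x\ge0$, let $F(t,x)$ be the probability that $x+S_i\ge i\theta$ for all $i\ge1$. Let $F^{(N)}(t,x)$ be the same probability for $i\le N$ only, and put $\psi_N=F^{(N-1)}-F^{(N)}$. Then $F=1-\sum_{N\ge1}\psi_N$. The term $\psi_1$ does not depend on $t$ and vanishes for $x\ge\theta$.

Functions of $x$ are always extended by zero to $x<0$. We write $L^2_\eta$ for the space with norm $\|\phi\|_\eta^2=\int_0^\infty e^{2\eta x}|\phi(x)|^2dx$.

\begin{lemma}\label{lem:t}
Let $r$ be any autocorrelation and let $N\ge2$. Then $\psi_N(\cdot,x)$ extends analytically from $[0,1)$ to $|t|<1$. For $0<\sigma<1$, put $\alpha=\frac{1+\sigma}{1-\sigma}$ and $\eta=\frac{1-\theta}{\alpha\theta}$. For $|t|\le\sigma^2$,
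\[
|\psi_N(t,x)|\le\sqrt{\frac{1+\bar c}{1-\sigma^2}}\;e^{\eta(2\theta-x)}e^{-(N-2)J/\alpha}.
\]
\end{lemma}
\begin{IEEEproof}
Let $g=(g_j)_{j\in\mathbb Z}$ have the law of the undamped channel, and let $g'$ be an independent copy. Let $\mathcal H$ be the space of square integrable even functions of $g$. The Mehler operator is
\[
(\Gamma_t\Phi)(g)=\E\big[\Phi(\sqrt t\,g+\sqrt{1-t}\,g')\mid g\big].
\]
We use two standard facts \cite[Ch.~4--5]{Ja}. First, $\Gamma_t=\sum_nt^n\Pi_n$ on $\mathcal H$, where $\Pi_n$ is the orthogonal projection on the Wiener chaos of order $2n$. This defines an analytic family of contractions for $|t|<1$, with $\Gamma_t\Gamma_{t'}=\Gamma_{tt'}$. Second, by Nelson's theorem \cite{Ne}, $\Gamma_\sigma$ is a contraction from $L^2$ to $L^{1+1/\sigma}$. The shift of $g$ induces a unitary operator $U$ that commutes with $\Gamma_t$.

Consider the stationary Markov chain whose step replaces $g$ by the shift of $\sqrt t\,g+\sqrt{1-t}\,g'$, with a fresh $g'$. Its transition operator is $U\Gamma_t$. Its zeroth coordinate has autocorrelation $t^{|j|/2}r_j$, so it realizes the damped channel. Write $Y(g)=c(|g_0|^2)$. On the $\mathcal H$-valued version of $L^2_\eta$, define
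\begin{align*}
(A\Phi)(x,g)&=\Phi(x+Y(g)-\theta,g),\\
\chi(x,g)&=\mathbf 1\{x+Y(g)<\theta\}.
\end{align*}
By the Markov property, $\psi_N(t,x)=\E[((AU\Gamma_t)^{N-1}\chi)(x,g)]$. Put $O_t=U\Gamma_{t/\sigma^2}$ and $\Lambda_x\Phi=\E[(A\Gamma_\sigma\Phi)(x,g)]$. For $0\le t\le\sigma^2$, it follows that
\begin{equation}\label{eq:fact}
\psi_N(t,x)=\Lambda_xO_t\,(\Gamma_\sigma A\Gamma_\sigma O_t)^{N-2}\,\Gamma_\sigma\chi .
\end{equation}
For complex $|t|\le\sigma^2$ we have $\|O_t\|\le1$. Also $\|\chi\|\le e^{\eta\theta}$. It remains to bound $\Gamma_\sigma A\Gamma_\sigma$ and $\Lambda_x$.

Let $m(g)=e^{\eta(\theta-Y(g))}$. For fixed $g$, the shift in $A$ has norm at most $m(g)$ on $L^2_\eta$. Therefore
\[
|\langle A\Phi,\Psi\rangle|\le\|m^{1/2}\Phi\|\,\|m^{1/2}\Psi\| .
\]
Since $\frac1\alpha+\frac2{1+1/\sigma}=1$, H\"older's inequality and Nelson's theorem give $\|m^{1/2}\Gamma_\sigma\Phi\|^2\le(\E m^\alpha)^{1/\alpha}\|\Phi\|^2$. By Lemma \ref{lem:Y}(a), $\E m^\alpha\le\theta e^{1-\theta}=e^{-J}$. Hence
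\[
\|\Gamma_\sigma A\Gamma_\sigma\|\le e^{-J/\alpha}.
\]

Next, let $g^*=\sqrt\sigma g+\sqrt{1-\sigma}g'$. By the Hille--Hardy formula, given $g^*$ the power $|g_0|^2$ has density $e^{-\xi}k(\xi,|g_0^*|^2)$, where $k(\xi,\xi')=\sum_b\sigma^b\ell_b(\xi)\ell_b(\xi')$. Thus
\[
\Lambda_x\Phi=\E\int_0^\infty\Phi(x+c(\xi)-\theta,g^*)\,k(\xi,|g_0^*|^2)e^{-\xi}d\xi .
\]
The kernel $k$ has squared norm $1/(1-\sigma^2)$, and $f\le1+\bar c$. The Cauchy--Schwarz inequality gives
\[
\|\Lambda_x\|\le\sqrt{(1+\bar c)/(1-\sigma^2)}\;e^{\eta(\theta-x)}.
\]
So (\ref{eq:fact}) is analytic in $|t|<\sigma^2$ and obeys the stated bound. The extensions for different $\sigma$ agree, since they agree on a real interval.
\end{IEEEproof}

Summing over $N$ shows that $F(t,x)=\sum_nF_n(x)t^n$ for $0\le t<1$. For $n\ge1$, Cauchy's estimate and $1/(1-e^{-y})\le1+1/y$ give
\begin{equation}\label{eq:Fn}
|F_n(x)|\le\sigma^{-2n}\sqrt{\frac{1+\bar c}{1-\sigma^2}}\Big(1+\frac\alpha J\Big)e^{\eta(2\theta-x)}.
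\end{equation}
Likewise $1-F_0(x)=O(e^{-\eta x})$, and the Taylor coefficients $F^{(N)}_n$ of $F^{(N)}$ tend to $F_n$ uniformly in $x$.

\begin{lemma}\label{lem:abel}
Under (\ref{eq:erg}), $F(t,x)\to F(1,x)$ as $t\uparrow1$.
\end{lemma}
\begin{IEEEproof}
By the Hille--Hardy formula and $\mathrm{Var}\,Y\le1$, we have $|\mathrm{Cov}(Y_0,Y_j)|\le|r_j|^2$ for every $t$. Hence $\E|1-S_M/M|\le\epsilon_M$. Let $\delta=(1-\theta)/2$. Apply the maximal ergodic inequality to the stationary sequence $|1-(S_{iM}-S_{(i-1)M})/M|$. Outside an event of probability at most $\epsilon_M/\delta$, it gives $S_{iM}\ge iM(1-\delta)$ for all $i$. Then $S_i\ge(i-M)(1-\delta)\ge i\theta$ for $i\ge M/\delta$. Thus $F^{(N)}\to F$ uniformly in $t\in[0,1]$.

For fixed $N$, the vector $(h_1,\dots,h_N)$ converges in law as $t\uparrow1$. At $t=1$ no $S_i$ has an atom, because it increases strictly with the radius of the underlying standard Gaussian vector. So $F^{(N)}(t,x)\to F^{(N)}(1,x)$.
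\end{IEEEproof}

For bounded functions $\phi$, define
\begin{align*}
(\Theta_b\phi)(x)&=\E[\ell_b(X)\phi(x+Y-\theta)],\\
C_n&=\sum_{l=1}^{n+1}\sum_{\bb\in\N^l}\beta_n(\bb)\,\Theta_{b_1}\cdots\Theta_{b_l}.
\end{align*}
In particular, $C_0=\Theta_0$.

\begin{lemma}\label{lem:rec}
For every $n$, $F_n=\sum_{n'=0}^nC_{n'}F_{n-n'}$.
\end{lemma}
\begin{IEEEproof}
Write $Z_N=\sum d_n(\bb)t^nw_1^{b_1}\cdots w_N^{b_N}$. For small $t$, this series converges absolutely at $|w_i|=1$. With $w_i=z_i/(1+z_i)$,
\[
\E e^{-\sum_iz_iX_i}=\frac1{\det(I+\mathrm{diag}(z)\Sigma)}=Z_N\prod_i\frac1{1+z_i}.
\]
So $(X_1,\dots,X_N)$ has density $\sum d_n(\bb)t^n\prod_i\ell_{b_i}(\xi_i)e^{-\xi_i}$, with convergence in $L^1$. Integrating one block at a time gives
\[
F_n^{(N)}=\sum_{\bb\in\N^N}d_n(\bb)\,\Theta_{b_1}\cdots\Theta_{b_N}1 .
\]
By (\ref{eq:renew}), for $N>n$ this equals
\[
\sum_{n'=0}^n\sum_{l=1}^{n'+1}\sum_{\bb\in\N^l}\beta_{n'}(\bb)\,\Theta_{b_1}\cdots\Theta_{b_l}F^{(N-l)}_{n-n'}.
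\]
The sum is finite and each $\Theta_b$ is bounded in the supremum norm. Let $N\to\infty$.
\end{IEEEproof}

\subsection{The Expansion in the Service Law}
We now let $T$ and $\Delta$ act on functions as well:
\begin{align*}
(T\phi)(x)&=\textstyle\int_0^\infty e^{-y}\phi(x+y-\theta)dy,\\
(\mathcal E\phi)(x)&=\textstyle\int_0^\infty e^{-y}\phi(x+y)dy,\qquad\Delta=I-\mathcal E .
\end{align*}
The next subsection shows that these agree with the operators on arrays. Comparing Laplace transforms of the kernels gives
\[
(T_a\phi)(x)=\textstyle\int_0^\infty e^{-y}\ell_a(y)\phi(x+y-\theta)dy .
\]

From now on $\eta=(1-\theta)/(4\theta)$. Let $\mathcal B$ be the Banach space of measurable functions with finite norm $\|\phi\|_\eta+\sup_xe^{\eta x}|\phi(x)|$. Let $\mathcal B^+$ be the direct sum of $\mathcal B$ and the constants. Lemma \ref{lem:t} with $\sigma=\frac12$ shows that $F_n-\delta_{n0}\in\mathcal B$. The Minkowski and Cauchy--Schwarz inequalities give
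\begin{equation}\label{eq:Ta}
\|T_a\phi\|_\eta\le e^{\eta\theta}\|\phi\|_\eta,\qquad|T_a\phi(x)|\le e^{\eta(\theta-x)}\|\phi\|_\eta .
\end{equation}
Moreover, $T_a1-\delta_{a0}$ is bounded by one and supported in $[0,\theta]$. So the $T_a$ are uniformly bounded on $\mathcal B^+$, and they map it into $\mathcal B$ when $a\ge1$. Define
\[
\Theta_b(\tau)=\sum_{a\ge0}\tau^a\mu_{a,b}T_a,\qquad|\tau|\le1 .
\]
By Lemma \ref{lem:Y}(b), the series converges in norm and $\Theta_b(1)=\Theta_b$.

\begin{lemma}\label{lem:tau}
For $|\tau|\le1$, the norm of $\Theta_0(\tau)$ on $L^2_\eta$ is at most $\lambda=e^{\eta\theta}(1+2\eta)^{-1/2}<1$.
\end{lemma}
\begin{IEEEproof}
The operator is a convolution restricted to the half line. By Plancherel's theorem, its norm is at most $e^{\eta\theta}\sup_{\mathrm{Re}\,z=\eta}|\varphi(z)|$. Here, with $w=z/(1+z)$ and $\zeta=\tau w$, the generating function of the $\ell_a$ gives
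\[
\varphi(z)=(1-w)\sum_a\mu_{a,0}\zeta^a=\frac{1-w}{1-\zeta}\,\E\big[e^{-Y\zeta/(1-\zeta)}\big].
\]
Put $\nu=(1-|\zeta|^2)/|1-\zeta|^2>0$. Then $\mathrm{Re}\frac\zeta{1-\zeta}=\frac{\nu-1}2$, and
\[
(1+2\eta)|1-w|^2=1-|w|^2\le1-|\zeta|^2 .
\]
By Lemma \ref{lem:Y}(a),
\[
\sqrt{1+2\eta}\,|\varphi(z)|\le\sqrt\nu\,\E\big[e^{(1-\nu)Y/2}\big]\le\frac{2\sqrt\nu}{1+\nu}\le1 .
\]
Finally, $\ln(1+2\eta)\ge2\eta/(1+2\eta)>2\eta\theta$, so $\lambda<1$.
\end{IEEEproof}

\begin{lemma}\label{lem:inner}
We have $F_n=\sum_jF_{n,j}$, where $F_{n,j}-\iota_{n,j}\in\mathcal B$ has norm $O(e^{-j^\gamma})$ for each fixed $n$ and $\gamma\in(0,\frac12)$, and
\begin{equation}\label{eq:Fnj}
F_{n,j}=\sum_{n'=0}^n\sum_{j'=0}^jM_{n',j'}F_{n-n',j-j'}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{lem:tau}, $I-\Theta_0(\tau)$ is invertible on $L^2_\eta$. By (\ref{eq:Ta}) and the identity $(I-\Theta)^{-1}=I+\Theta(I-\Theta)^{-1}$, it is also invertible on $\mathcal B$, uniformly in $|\tau|\le1$.

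Let $C_n(\tau)$ be $C_n$ with each $\Theta_b$ replaced by $\Theta_b(\tau)$. For $n\ge1$ it maps $\mathcal B^+$ into $\mathcal B$, because $b_1\ge1$ and $\mu_{0,b_1}=0$. Define
\begin{align*}
F_0[\tau]&=1+(I-\Theta_0(\tau))^{-1}(\Theta_0(\tau)1-1),\\
F_n[\tau]&=(I-\Theta_0(\tau))^{-1}\sum_{n'=1}^nC_{n'}(\tau)F_{n-n'}[\tau].
\end{align*}
These functions of $\tau$ are analytic in the open disc and continuous on its closure. Lemma \ref{lem:rec} and induction give $F_n[1]=F_n$. Let $F_{n,j}$ be the coefficient of $\tau^j$ in $F_n[\tau]$. Since $C_n(\tau)=\sum_j\tau^jM_{n,j}$, comparing coefficients gives (\ref{eq:Fnj}).

To bound $F_{n,j}$, delete the terms with $a>j$ from all $\Theta_b(\tau)$, $b\le2n$. This does not change $F_{n,j}$. Let $R=\exp(j^{\gamma-1})$, so that $R^a\le e^{a^\gamma}$ for $a\le j$. By Lemma \ref{lem:Y}(b), the truncated operators are bounded on $|\tau|\le R$, uniformly in $j$. On this disc, the $L^2_\eta$ operator distance between the truncated $\Theta_0(\tau)$ and $\Theta_0(\tau/R)$ is at most
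\[
e^{\eta\theta}\Big(\sum_{a\le j}|\mu_{a,0}|(R^a-1)+\sum_{a>j}|\mu_{a,0}|\Big).
\]
This tends to zero as $j\to\infty$, by dominated convergence. So for large $j$ the truncated $\Theta_0(\tau)$ has norm at most $(1+\lambda)/2$. The truncated $F_n[\tau]$ is then analytic on $|\tau|<R$ and bounded in $\mathcal B^+$ uniformly in $j$. Cauchy's estimate gives the bound $O(R^{-j})=O(e^{-j^\gamma})$. By continuity, the series sums to $F_n[1]$ at $\tau=1$.
\end{IEEEproof}

\subsection{The Stationary Queue Length Distribution}
\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
To $\phi\in\mathcal B^+$ associate the array $\tilde\phi(k,m)=(\mathcal E^m\phi)(k\theta)$. Clearly $\widetilde{\Delta\phi}=\Delta\tilde\phi$. Also $\widetilde{T\phi}(k,m)=\E\,\phi((k-1)\theta+\xi)$, where $\xi$ is the $(m+1)$-th point of a unit Poisson process. For $k\ge1$ this is $\tilde\phi(k-1,m+1)$. For $k=0$, conditioning on the number of points in $[0,\theta]$ gives $\sum_{i\le m}p_i\tilde\phi(0,m+1-i)$. Hence $\widetilde{T\phi}=T\tilde\phi$.

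If $\phi\in\mathcal B$, then $\tilde\phi(0,m)=O((1+\eta)^{-m})$. Summing over $m$,
\begin{equation}\label{eq:flux}
\sum_m(\tilde\phi-T\tilde\phi)(0,m)=\sum_m(\Delta\tilde\phi)(0,m)=\tilde\phi(0,0).
\end{equation}
By (\ref{eq:Fnj}), $F_{n,j}-TF_{n,j}=\Delta v$, where $v=\sum V_{n',j'}F_{n-n',j-j'}$ with $j'\ge2$. Each product in $V_{n',j'}$ contains some $T_a$ with $a\ge1$, so $v\in\mathcal B$. For $(n,j)\ne(0,0)$, (\ref{eq:flux}) now gives $F_{n,j}(0)=v(0)$. For $\phi=F_{0,0}-1$ we have $\phi-T\phi=T1-1$, and (\ref{eq:flux}) gives $\phi(0)=-\sum_m\sum_{i>m}p_i=-\theta$. Thus the arrays $\tilde F_{n,j}$ satisfy (\ref{eq:rec}), and
\[
u_{n,j}(k,0)=F_{n,j}(k\theta),\qquad u_n(k)=F_n(k\theta).
\]

(i) For $n=j=0$, (\ref{eq:s1}) and (\ref{eq:s2}) give $L_{0,0}=(1-\theta)(1-z)G/(G-z)$, which is (\ref{eq:DF}). Consider finite sums of arrays $P(k)s(k+m)$, where $P$ is a polynomial for large $k$ and the generating function of $s$ is rational in $z$ and $G$. This class is preserved by $\Delta$, by $T$, and by (\ref{eq:s1})--(\ref{eq:s2}). So it contains every $u_{n,j}$. Rational functions of $z$ and $G$ are closed under $z\,d/dz$, so $L_{n,j}$ is one of them. The polynomial claim holds because forward substitution divides only by $p_0=e^{-\theta}$.

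(ii) The bound is Lemma \ref{lem:inner}. If $\rho=0$, then $\ba=\bb$ in (\ref{eq:M}), so $M_{n,j}=0$ for $j>2n$. Induction in (\ref{eq:rec}) gives the same for $u_{n,j}$.

(iii) In (\ref{eq:Fn}) take $\sigma=2n/(2n+1)$. Then $\alpha=4n+1$, $\sigma^{-2n}\le e$ and $1-\sigma^2\ge1/(n+1)$. The exponential factor equals $e^{(1-\theta)(2-k)/(4n+1)}$ at $x=k\theta$, and $e^{1+2/5}<5$. This gives (\ref{eq:bound}). Equation (\ref{eq:cdf}) follows from (\ref{eq:loynes}) and Lemma \ref{lem:abel}. To get (\ref{eq:pgf}), multiply by $(1-z)z^k$ and sum over $k$. The interchanges are justified by (ii), (\ref{eq:bound}) and $0\le F\le1$.

(iv) The function $F(t,x)$ for $r$ equals $F(\kappa t,x)$ for $\tilde r$. Lemma \ref{lem:t} applies to $\tilde r$, since it does not use (\ref{eq:erg}). So $F_n$ gains the factor $\kappa^n$, and the series converges to $F(1,x)$ at $t=1$.
\end{IEEEproof}

\subsection{The Queue Length at the Departure Epochs}
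Let $D$ be the delay of the packet that arrives at time $0$. For $k\in\N$ and $0<\omega\le1$, this packet has left by time $k+\omega$ exactly when the backlog then fits within the $k$ later packets. That is,
\begin{equation}\label{eq:D}
D\le k+\omega\iff Q_k+\theta-\omega Y_{k+1}\le k\theta .
\end{equation}
The next statement extends \cite[Theorem 2]{DF}.

\begin{theorem}\label{th:dep}
Under the assumptions of Theorem \ref{th:main}, the number of packets left behind by a departing packet has the same distribution as $L$.
\end{theorem}
\begin{IEEEproof}
This number is $\lceil D\rceil-1$. By (\ref{eq:D}) with $\omega=1$, it is at most $k$ exactly when $Q_{k+1}\le k\theta$.
\end{IEEEproof}

\section{Packet Delay}\label{sec:4}
The same arrays give the delay at noninteger times. Let $M^\omega_{n,j}$ be (\ref{eq:M}) with the first factor $\mu_{a_1,b_1}$ replaced by $\mu^\omega_{a_1,b_1}$. Define the finite sums
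\[
y_{n,j}=\sum_{n'=0}^n\sum_{j'=0}^j\big(M^\omega_{n',j'}u_{n-n',j-j'}\big)(k,0).
\]

\begin{theorem}\label{th:delay}
Under the assumptions of Theorem \ref{th:main}, fix $k\in\N$ and $0<\omega\le1$. Then $y_{n,j}=O(e^{-j^\gamma})$ for each $n$ and $\gamma\in(0,\frac12)$, and
\[
\Pr\{D\le k+\omega\}=\lim_{t\uparrow1}\sum_{n\ge0}t^n\sum_{j\ge0}y_{n,j}.
\]
In case (iv), the inner sum is $O(n^{3/2}\kappa^n)$ and one may set $t=1$.
\end{theorem}
\begin{IEEEproof}
By (\ref{eq:D}), Loynes' formula and time reversal, the probability is (\ref{eq:loynes}) with $Y_1$ replaced by $\omega Y_1$. Let $H(t,x)$ be the corresponding version of $F(t,x)$.

In (\ref{eq:fact}) only $\Lambda_x$ changes, and the density bound becomes $(1+\bar c)/\omega$. So $H=\sum_nH_nt^n$, and $H_n$ satisfies (\ref{eq:Fn}) with an extra factor $\omega^{-1/2}$. Lemma \ref{lem:abel} holds for $H$ when the averages in its proof start at $Y_2$.

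In Lemma \ref{lem:rec}, only the leftmost operator $\Theta_{b_1}$ changes. By Lemma \ref{lem:Y}(b), it becomes $\sum_a\mu^\omega_{a,b_1}T_a$. Therefore
\[
H_n=\sum_{n'=0}^n\sum_{j'\ge0}M^\omega_{n',j'}F_{n-n'}.
\]
Insert Lemma \ref{lem:inner} and evaluate at $x=k\theta$. All the series involved are summable with the weight $e^{j^\gamma}$, which is submultiplicative. Hence $H_n(k\theta)=\sum_jy_{n,j}$ with the stated rate. Case (iv) follows by the same scaling as before.
\end{IEEEproof}

For $\rho=0$ and independent blocks, this also corrects the mean delay in \cite{DF}. Write $P_k=\Pr\{D\le k+\omega\}$. By (\ref{eq:mu0}), $P_k=\sum_a(1-\omega)^a(\Delta^au_{0,0})(k,0)$. Since $u_{0,0}(k,m)=\Pr\{L\le k+m\}$, we get
\[
\omega P_k+(1-\omega)P_{k+1}=\Pr\{L\le k\}.
\]
Hence $\sum_k(1-P_k)=\E L+(1-\omega)(1-P_0)$. Here $Q$ is the $M/D/1$ waiting time, so (\ref{eq:D}) and the Pollaczek--Khinchine formula give
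\[
P_0=e^{-\theta/\omega}\,\E[e^{-Q/\omega}]=\frac{1-\theta}{\omega+(1-\omega)e^{\theta/\omega}}.
\]
Integrating over $\omega$,
\[
\E D=\frac12+\frac{\theta(2-\theta)}{2(1-\theta)}-\int_0^1\frac{(1-\theta)(1-\omega)}{\omega+(1-\omega)e^{\theta/\omega}}\,d\omega .
\]
The expression in \cite[Theorem 3]{DF} has $e^{-\theta/\omega}$ in place of $P_0$ and is strictly smaller. It treats a packet that is served within one block as starting at the beginning of that block, which omits the factor $\E[e^{-Q/\omega}]$.

\section{Numerical Results}\label{sec:5}
We evaluate the two lowest corrections. They come from
\[
V_{0,2}=\mu_{2,0}\Delta T,\qquad V_{1,2}=\mu_{1,1}^2|r_1|^2\,T\Delta T,
\]
where $\mu_{2,0}=(\mathrm{Var}\,Y-1)/2$ and $\mu_{1,1}=\mathrm{Cov}(X,Y)$. If $\pi_k$ are the coefficients of (\ref{eq:DF}), then
\begin{align*}
(\Delta Tu_{0,0})(k,m)&=-\pi_{k+m+1},\\
(T\Delta Tu_{0,0})(k,m)&=-\pi_{k+m+1}+(\pi_0+\pi_1)p_{m+1}\delta_{k0}.
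\end{align*}
In case (iv) of Theorem \ref{th:main}, the bounds there allow the mean to be summed term by term. Equations (\ref{eq:s1}) and (\ref{eq:s2}) give
\begin{align*}
\frac{\Pr\{L=0\}}{1-\theta}={}&1-\mu_{2,0}(e^\theta-1)\\
&-\mu_{1,1}^2|r_1|^2(e^\theta-1-\theta)+\cdots,\\
\E L={}&\frac{\theta(2-\theta)}{2(1-\theta)}+\mu_{2,0}\Big(\frac1{1-\theta}+\theta-e^\theta\Big)\\
&+\mu_{1,1}^2|r_1|^2\Big(\frac1{1-\theta}+1+\theta+\theta^2-2e^\theta\Big)\\
&+\cdots,
\end{align*}
where the dots are the terms with $j\ge3$ or $n\ge2$. For $\rho=0$ and $r_j=\kappa^{|j|/2}$, the omitted part is $O(\kappa^2)$ at fixed $\theta$. Table \ref{tab} lists the values in this case. The relative first order effect of correlation on the mean is about six times larger at $\theta=0.8$ than at $\theta=0.2$.

\begin{table}[h]
\centering
\caption{Low SNR Gauss--Markov fading, up to $O(\kappa^2)$}\label{tab}
\begin{tabular}{c|c|c}
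$\theta$ & $\Pr\{L=0\}$ & $\E L$\\ \hline
$0.2$ & $0.8-0.0171\kappa$ & $0.225+0.0472\kappa$\\
$0.5$ & $0.5-0.0744\kappa$ & $0.750+0.4526\kappa$\\
$0.8$ & $0.2-0.0851\kappa$ & $2.400+2.9889\kappa$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:6}
The low SNR formula for independent blocks is the first term of an exact series, which determines the queue length and the delay of every stationary ergodic block Rayleigh channel at every SNR and every load below one. Each term is obtained in finitely many steps from the load, the autocorrelation and single integrals of the service law. Two questions remain. Outside case (iv), and in particular for Clarke's model, we have proved Abel summability but not ordinary convergence. Also, for $\rho>0$ the constant in the bound on the inner sums depends on $n$, and we have not made it explicit.

\end{document}
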